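# LATE-TIME IDENTIFICATION OF THE QUADRATIC ABSORPTION IN A PARABOLIC SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one late final state determines the bounded coefficient $q^2$ in $\partial_tu-\Delta u+q^2u^2=0$ with zero Dirichlet data and a nonnegative, nonzero $C^2$ initial state. On every smooth bounded domain of dimension at most 8 it does, with a weighted Lipschitz estimate, at all times beyond a threshold depending on the domain and the a priori bounds. In any dimension, this estimate holds if and only if no sign-changing combination of Dirichlet eigenfunctions with eigenvalues below $2\lambda_1$ has zero normal derivative. For the ball this means dimension at most 17. A stronger estimate, in which the influence of the initial state fades with time, holds for the ball exactly in dimensions at most 11.

## 1. Introduction

An iterative identification method is useful only if the data determine the parameter. Yu [16] applied a BFGS method to the recovery of $q$ in

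$$\partial_tu-\Delta u+au^2=0\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=g,\qquad a=q^2(x),\tag{1.1}$$

from $z=u(\cdot,T)$, where $\Omega\subset\mathbb R^m$. His convergence analysis is local and leaves aside whether $z$ determines $a$.

The question has an unusual feature at late times. Let $\lambda_j,\phi_j$ be the Dirichlet eigenvalues and orthonormal eigenfunctions, and put $\lambda=\lambda_1$, $\phi=\phi_1>0$. The term $au^2$ has size $e^{-2\lambda T}$, so it is hidden beneath every mode with $\lambda_j<2\lambda$. The data therefore reveal $a\phi^2$ only modulo these modes. However, $a\phi^2$ vanishes to second order on $\partial\Omega$. This removes the ambiguity unless some combination of the modes does the same.

In this paper we turn this observation into an exact criterion. In Section 2 we prove that no such combination exists on any $C^{2+\beta}$ domain with $m\le8$. In Section 3 we deduce, for $m\le 8$ and $T$ large in terms of $\Omega$ and the a priori bounds,

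$$\|\phi(a-\tilde a)\|_\infty\le Ce^{2\lambda T}\|\Delta(z-\tilde z)/\phi\|_\infty+Ce^{-\epsilon T}\|g-\tilde g\|_{C^2}.$$

We also give an approximate inversion formula that does not use $g$. In Section 4 we prove the converse statements and work out the example of the ball.

The closest results on final data are of the following kinds:

(1) uniqueness for a potential under sign or monotonicity conditions, see Rundell [12] and Isakov [6];

(2) local well-posedness near the zero potential, see Choulli and Yamamoto [2];

(3) fixed-point schemes for the coefficient of a nonlinear term, which solve the equation at time $T$ for the coefficient and treat $\partial_tu(T)$ as a perturbation, see Kaltenbacher and Rundell [7, 8];

(4) late-time Lipschitz stability for the diffusivity in a linear equation, see Triki [13], from whom we take the plan of absorbing a decaying remainder;

(5) stability for the diffusivity with a specially designed input, see Lin and Lin [9];

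(6) a counterexample to uniqueness for a linear potential, see Cristofol and Kawano [3].

In (1.1) there is no input to design, and $\partial_tu(T)$ is exponentially larger than the term we wish to find. Also, unlike the diffusivity in [13], the unknown does not affect the leading spatial profile.

Three limits of our results should be noted. We do not compute the threshold time. The negative results show that the stability estimates fail; they do not assert that two final states coincide. For $9\le m\le17$ we do not know whether every domain behaves as well as the ball.

## 2. Normal derivatives of the low eigenfunctions

The following assumption is in force throughout.

**A1.** $\Omega\subset\mathbb R^m$ is bounded, open and connected, with $\partial\Omega\in C^{2+\beta}$, $0<\beta<1$.

Thus $\phi_j\in C^2(\bar\Omega)$, and $\phi$ is comparable with the distance to $\partial\Omega$. Let $A=-\Delta$ with Dirichlet conditions, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ product.

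DEFINITION 2.1. Let $P$, $R$, $Q$ be the spectral projections of $A$ for the eigenvalues $<2\lambda$, $=2\lambda$, $>2\lambda$, respectively. Put $\bar P=P+R$, and let $E$, $\bar E$ be the ranges of $P$, $\bar P$. Define

$$\mathcal N=\{\theta\in E:\partial_{\mathbf n}\theta=0\text{ on }\partial\Omega\},\qquad \bar{\mathcal N}=\{\theta\in\bar E:\partial_{\mathbf n}\theta=0\text{ on }\partial\Omega\}.$$

Lower bounds for normal derivatives are known for single eigenfunctions [5] and for sufficiently narrow spectral clusters [15]. We need the whole interval $[\lambda,2\lambda]$. For $m=2,3$ one could use the sharp buckling inequality $\Lambda_1\ge(j_{m/2,1}/j_{m/2-1,1})^2\lambda$ of Dai, Sun and Zhang [4], who credit the planar case to Tang and Zhang. Its constant is below 2 for $m\ge4$.

We go further by using the fact that the Hessian of $\theta\in\bar{\mathcal N}$ also vanishes on the boundary. Testing with derivatives goes back to Payne [11], and a homogeneous function of $\theta$ and $|\nabla\theta|$ is the test function in [4]. The next lemma is the algebraic form of the refined Kato inequality [1].

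LEMMA 2.2. *Let $H$ be a trace-free symmetric matrix and $B$ a trace-free symmetric 3-tensor on $\mathbb R^8$. Put $B(H)_k=\sum_{i,j}B_{ijk}H_{ij}$. Then*

$$|Hv|^2\le\tfrac78|H|^2|v|^2,\qquad |B(H)|^2\le\tfrac45|B|^2|H|^2 .$$

PROOF. An eigenvalue $\kappa$ of $H$ is minus the sum of the other seven, so $\kappa^2\le7(|H|^2-\kappa^2)$. For the second inequality, rotate $B(H)$ onto the first axis. It then suffices to note that

$$\tfrac45|B|^2-\sum_{i,j}B_{1ij}^2\ge-\tfrac15B_{111}^2+\tfrac25\sum_{i\ge2}B_{11i}^2+\tfrac75\sum_{i,j\ge2}B_{1ij}^2\ge0,$$

because $B_{111}^2=(\sum_{i\ge2}B_{1ii})^2\le7\sum_{i\ge2}B_{1ii}^2$. ∎

THEOREM 2.3. *If $m\le8$, then $\bar{\mathcal N}=\{0\}$.*

PROOF. Rescale so that $\lambda=1$, and let $\theta=\sum\theta_j\phi_j\in\bar{\mathcal N}$. Since $\nabla\theta=0$ on $\partial\Omega$, we have $D^2\theta=(\Delta\theta)\,\mathbf n\otimes\mathbf n=0$ there. The zero extension of $\theta$ is therefore in $C^2(\mathbb R^m)$. Its Laplacian is in $H^1(\mathbb R^m)$, so it belongs to $H^3(\mathbb R^m)$, and

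$$\int|D^k\theta|^2=\sum\lambda_j^k\theta_j^2,\qquad k=1,2,3.\tag{2.1}$$

Regard $\theta$ as a function of eight variables, independent of the last $8-m$. Integrals remain over $\mathbb R^m$. Define trace-free tensors $H$ and $B$ by

$$D^2\theta=H+\tfrac18(\Delta\theta)I,\qquad \partial_{ijk}\theta=B_{ijk}+\tfrac1{10}(\delta_{ij}\partial_k+\delta_{ik}\partial_j+\delta_{jk}\partial_i)\Delta\theta .$$

Then $|H|^2=|D^2\theta|^2-\frac18(\Delta\theta)^2$ and $|B|^2=|D^3\theta|^2-\frac3{10}|\nabla\Delta\theta|^2$. The function

$$F=\Big(|H|^2+\tfrac45|\nabla\theta|^2+\tfrac1{10}(\Delta\theta)^2\Big)^{1/2}$$

belongs to $H_0^1(\Omega)$, and differentiation gives

$$F\nabla F=\Big[B(H)+\tfrac15H\nabla(\Delta\theta+2\theta)\Big]+\tfrac25H\nabla\theta+\tfrac1{10}\Delta\theta\,\nabla(\Delta\theta+\theta).$$

Apply Lemma 2.2 and then the Cauchy–Schwarz inequality, pairing these three terms with the three terms of $F^2$. Almost everywhere,

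$$|\nabla F|^2\le\Big(\sqrt{\tfrac45}\,|B|+\tfrac15\sqrt{\tfrac78}\,|\nabla(\Delta\theta+2\theta)|\Big)^2+\tfrac7{40}|H|^2+\tfrac1{10}|\nabla(\Delta\theta+\theta)|^2 .$$

Use $(x+y)^2\le\frac{26}{25}x^2+26y^2$ in the first term and integrate by means of (2.1). Since $\lambda=1$,

$$0\le\int(|\nabla F|^2-F^2)\le\sum\lambda_j\,p(\lambda_j)\,\theta_j^2,$$

where

$$p(x)=\tfrac{364}{625}x^2+\tfrac{91}{100}(2-x)^2+\tfrac{49}{320}x+\tfrac1{10}(x-1)^2-\tfrac{39}{40}x-\tfrac45 .$$

This polynomial is convex, with $p(1)=-0.129475$ and $p(2)=-0.01415$. Hence $p<0$ on $[1,2]$, and $\theta=0$. ∎

## 3. Identification at late times

We call $(a,g)$ *admissible*, with bound $M$, if the following two assumptions hold.

**A2.** $a\in L^\infty(\Omega)$, $0\le a\le M$; and $g\in C^2(\bar\Omega)$, $g\ge0$, $g|_{\partial\Omega}=0$, $\|g\|_{C^2}\le M$.

**A3.** $\langle g,\phi\rangle\ge1/M$.

Constants $C$ depend only on $\Omega$ and $M$. Let $X$ be the Banach space with norm $\|f\|_X=\|f/\phi\|_\infty$. For two pairs $(a,g)$, $(\tilde a,\tilde g)$, with solutions $u,\tilde u$ and final states $z,\tilde z$, write

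$$h=\tilde a-a,\qquad w=u-\tilde u,\qquad \delta=\|\phi h\|_\infty+\|g-\tilde g\|_{C^2},\qquad D=e^{2\lambda T}\|\Delta(z-\tilde z)\|_X .$$

DEFINITION 3.1. The domain has *property* S* if for each $M$ there are $C,T_0$ such that all admissible pairs satisfy

$$\|\phi(a-\tilde a)\|_\infty\le CD+CT^{-1}\|g-\tilde g\|_{C^2},\qquad T\ge T_0.\tag{3.1}$$

It has *property* S if this holds whenever $g=\tilde g$.

We use three standard facts. First, $\|e^{-tA}f\|_X\le e^{-\lambda t}\|f\|_X$. Second, $e^{-tA}:L^1\to X$ is bounded for $t>0$, by parabolic regularity and Hopf's lemma. Consequently the projection $\Pi$ for the eigenvalues $\ge\mu$ satisfies

$$\|e^{-tA}\Pi f\|_X\le Ce^{-\mu t}\|f\|_X,\qquad t\ge0.\tag{3.2}$$

Third, if $y_t+Ay+Vy=f$ with $V\ge0$ bounded, then

$$|y(t)|\le e^{-(t-s)A}|y(s)|+\int_s^te^{-(t-\sigma)A}|f(\sigma)|\,d\sigma.\tag{3.3}$$

Fix $\epsilon>0$ smaller than $\lambda$, $\lambda_2-\lambda$, and all nonzero numbers $|\lambda_j-2\lambda|$.

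LEMMA 3.2. *Let both pairs satisfy* **A2**. *Then $e^{\lambda t}u\to c\phi$ and $e^{\lambda t}\tilde u\to\tilde c\phi$ in $X$, where $0\le c,\tilde c\le C$. Put*

$$N(t)=e^{2\lambda t}(au^2-\tilde a\tilde u^2),\qquad N_\infty=(ac^2-\tilde a\tilde c^2)\phi^2 .$$

*Then $\|N(t)\|_X\le C\delta$ for $t\ge0$, and for $t\ge2$*

$$\|e^{\lambda t}w-(c-\tilde c)\phi\|_X+\|N-N_\infty\|_X+\|N_t\|_X\le C\delta e^{-\epsilon t}.\tag{3.4}$$

*Under* **A3** *we also have $c,\tilde c\ge1/C$.*

PROOF. By comparison, $0\le u,\tilde u\le Ce^{-\lambda t}\phi$. The difference satisfies

$$w_t+Aw+a(u+\tilde u)w=h\tilde u^2,\tag{3.5}$$

and $\|h\tilde u^2\|_X\le C\delta e^{-2\lambda t}$. Thus (3.3) gives $\|w\|_X\le C\delta e^{-\lambda t}$, and the bound for $N$ follows.

The function $\tilde v=\tilde u_t$ solves $\tilde v_t+A\tilde v+2\tilde a\tilde u\tilde v=0$ with bounded initial value. So it is bounded, and $\|\tilde v\|_X\le Ce^{-\lambda t}$ for $t\ge1$. Next, $y=w_t$ solves

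$$y_t+Ay+2auy=2(h\tilde u-aw)\tilde v,\qquad \|y(0)\|_\infty\le C\delta .$$

The right side is $O(\delta)$ in $L^\infty$, and is $O(\delta e^{-2\lambda t})$ in $X$ for $t\ge1$. Applying (3.3) on $[0,1]$ and then from $s=1$, we get $\|y\|_X\le C\delta e^{-\lambda t}$ for $t\ge2$.

Put $U=e^{\lambda t}u$, $\tilde U=e^{\lambda t}\tilde u$ and $W=U-\tilde U$. Then

$$W_t+(A-\lambda)W=-e^{-\lambda t}N,\qquad N_t=2aUW_t+2(aW-h\tilde U)\tilde U_t.\tag{3.6}$$

So far we know that $\|W_t\|_X+\|N_t\|_X\le C\delta$ for $t\ge2$. The first equation gives $\langle W_t,\phi\rangle=O(\delta e^{-\lambda t})$. Differentiate it in $t$ and apply (3.2) to the component orthogonal to $\phi$. This yields

$$\|W_t\|_X\le C\delta e^{-\epsilon t}.$$

Hence $W$ converges, and by (3.2) its limit is a multiple of $\phi$. Comparing each solution with the zero solution gives the limits $c\phi,\tilde c\phi$ and the bound $\|\tilde U_t\|_X\le Ce^{-\epsilon t}$. The second equation in (3.6) now gives $\|N_t\|_X\le C\delta e^{-\epsilon t}$. Integration over $(t,\infty)$ proves (3.4).

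Finally, $\frac d{dt}\langle U,\phi\rangle\ge-Ce^{-\lambda t}\langle U,\phi\rangle$, so $c\ge\langle g,\phi\rangle/C$. ∎

LEMMA 3.3. *Under* **A2**, *for $T\ge2$ the function $Z=e^{2\lambda T}(z-\tilde z)$ satisfies*

$$\|Q[(A-2\lambda)Z+N_\infty]\|_X\le C\delta e^{-\epsilon T},\tag{3.7}$$

$$\|RZ+TRN_\infty\|_X\le C\delta.\tag{3.8}$$

PROOF. The function $Y=e^{2\lambda t}w$ solves $Y_t+(A-2\lambda)Y=-N$. Differentiating in $t$ and using (3.2) and (3.4), we obtain $\|QY_t\|_X\le C\delta e^{-\epsilon t}$. The equation at $t=T$ then gives (3.7). Since $RY_t=-RN$, integration gives (3.8). ∎

LEMMA 3.4. *For admissible pairs and $T\ge2$,*

$$|c-\tilde c|+\operatorname{dist}_X(h\phi^2,\bar{\mathcal N})\le C(D+\delta e^{-\epsilon T}),\qquad \operatorname{dist}_X(h\phi^2,\mathcal N)\le C(D+\delta/T).$$

PROOF. We have $\|AZ\|_X=D$ and $\|Z\|_X\le D/\lambda$. The bound for $c-\tilde c$ follows from (3.4). Put $f=h\phi^2$. Then

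$$N_\infty=-c^2f+\tilde a(c^2-\tilde c^2)\phi^2.\tag{3.9}$$

Since $c\ge1/C$, Lemma 3.3 gives

$$\|Qf\|_X\le C(D+\delta e^{-\epsilon T}),\qquad \|(I-P)f\|_X\le C(D+\delta/T).$$

Now $f/\phi=h\phi$ tends to zero at the boundary, because $h$ is bounded. Hence

$$\max_{\partial\Omega}|\partial_{\mathbf n}Pf/\partial_{\mathbf n}\phi|\le\|(I-P)f\|_X .$$

The left side is a seminorm of $Pf$ on the finite-dimensional space $E$, and its kernel is $\mathcal N$. Therefore $\operatorname{dist}_X(f,\mathcal N)\le C\|(I-P)f\|_X$. The same argument with $\bar P$ gives $\operatorname{dist}_X(f,\bar{\mathcal N})\le C\|Qf\|_X$. ∎

THEOREM 3.5. (a) *If $\mathcal N=\{0\}$, then $\Omega$ has property* S*. *If $\bar{\mathcal N}=\{0\}$, and in particular whenever $m\le8$, the factor $T^{-1}$ in* (3.1) *may be replaced by $e^{-\epsilon T}$.*

(b) *If no element of $\mathcal N$ changes sign, then $\Omega$ has property* S.

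*In either case, for $T\ge T_0(\Omega,M)$ the pair $(g,z)$ determines $q^2$ among admissible coefficients.*

PROOF. (a) Since $\|h\phi^2\|_X=\|\phi h\|_\infty$, we apply Lemma 3.4 and absorb this part of $\delta$ into the left side for large $T$. For $m\le8$, use Theorem 2.3.

(b) Let $g=\tilde g$, so that $\delta=\|h\phi^2\|_X$. Write

$$h\phi^2=\theta+r,\qquad \theta\in\mathcal N,\qquad \|r\|_X\le C(D+\delta/T).$$

Exchanging the pairs if necessary, assume $\theta\ge0$. Split $w=w_1+w_2$, where $w_1,w_2$ solve (3.5) with zero initial values and right sides $(\tilde u/\phi)^2\theta$ and $(\tilde u/\phi)^2r$. By (3.3), $\|w_2\|_X\le C\|r\|_Xe^{-\lambda t}$.

We have $w_1\ge0$, and $k(t)=e^{\lambda t}\langle w_1,\phi\rangle$ satisfies

$$k'\ge-Ce^{-\lambda t}k+e^{\lambda t}\langle(\tilde u/\phi)^2\theta,\phi\rangle .$$

By Lemma 3.2, $\tilde u\ge\frac12\tilde ce^{-\lambda t}\phi$ after a time depending only on $\Omega$ and $M$. Hence $\liminf_{t\to\infty}k(t)\ge\langle\theta,\phi\rangle/C$. Since $e^{\lambda t}\langle w,\phi\rangle\to c-\tilde c$, and norms on $E$ are equivalent,

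$$\|\theta\|_X\le C\langle|\theta|,\phi\rangle\le C(|c-\tilde c|+\|r\|_X).$$

Thus $\delta\le C(D+\delta/T)$, and the last term is absorbed for large $T$. ∎

The same argument gives a direct reconstruction. Put

$$f=(\Delta+2\lambda)z=u_t(T)+2\lambda z+az^2 .$$

Since $u_t(T),z\in C^1(\bar\Omega)$ vanish on $\partial\Omega$, the quotient $f/\phi$ has continuous boundary values.

THEOREM 3.6. *Suppose that $\bar{\mathcal N}=\{0\}$ and $(a,g)$ is admissible. Let $\theta_z\in\bar E$ minimize $\|(f-\theta)/\phi\|_{L^2(\partial\Omega)}$, and put*

$$\hat a=\frac{(\Delta+2\lambda)z-\theta_z}{\langle z,\phi\rangle^2\phi^2}.$$

*Then $\|\phi(\hat a-a)\|_\infty\le Ce^{-\epsilon T}$ for $T\ge2$.*

PROOF. By (3.7) with $\tilde a=a$ and $\tilde g=0$,

$$e^{2\lambda T}f=c^2a\phi^2+\theta+r,\qquad \theta\in\bar E,\qquad \|r\|_X\le Ce^{-\epsilon T}.$$

The boundary values of $a\phi$ are zero, and the boundary seminorm is a norm on $\bar E$. Hence $\|e^{2\lambda T}\theta_z-\theta\|_X\le Ce^{-\epsilon T}$. Finally, $e^{\lambda T}\langle z,\phi\rangle=c+O(e^{-\epsilon T})$, and this quantity is at least $c\ge1/C$. ∎

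## 4. Loss of stability and the example of the ball

We now prove that both conditions in Theorem 3.5 are necessary. The plan is to perturb $a$ by a multiple of $\theta/\phi^2$, where $\theta\in\mathcal N$, and to choose the initial state so that the low modes of the final states agree.

With $U=e^{\lambda t}u$ and $c=c(a,g)$ as above, define

$$\begin{aligned}\Gamma_T(a,g)&=e^{TA}\bar Pu(T)+Tc^2R(a\phi^2)\\&=\bar Pg-\int_0^T\big\{e^{t(A-2\lambda)}\bar P(aU^2)-c^2R(a\phi^2)\big\}\,dt .\end{aligned}\tag{4.1}$$

Under **A2** the integrand is $O(\|a\|_\infty e^{-\epsilon t})$. Hence $\Gamma_T$ converges uniformly to a limit $\Gamma(a,g)\in\bar E$.

LEMMA 4.1. (a) *The maps $c,\Gamma_T,\Gamma$ are analytic near every nonnegative pair in $L^\infty\times X$.*

(b) *Let both pairs satisfy* **A2**, *with $(\tilde a-a)\phi^2\in E$. If $\Gamma_T(a,g)=\Gamma_T(\tilde a,\tilde g)$ for some $T\ge2$, then $D\le CTe^{-\epsilon T}$.*

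PROOF. (a) In the space of functions with $|U(x,t)|\le\mathrm{const}\cdot\phi(x)$, we have the polynomial equation

$$U(t)=e^{-t(A-\lambda)}g-\int_0^te^{-(t-s)(A-\lambda)}e^{-\lambda s}aU^2\,ds .$$

Its linearization is a Volterra equation with integrable kernel bound $Ce^{-\lambda s}$, and so is invertible. Thus $U$ is analytic in $(a,g)$. By (3.2), both $c$ and $e^{\epsilon t}(U-c\phi)$ are bounded linear functions of $(g,aU^2)$. The assertion follows from (4.1).

(b) The hypothesis says that $PZ=0$ and $RZ=-TRN_\infty$. The first equality and (3.4) give $|c-\tilde c|\le Ce^{-\epsilon T}$. By (3.9), $\|(I-P)N_\infty\|_X\le Ce^{-\epsilon T}$. This bounds $RZ$. It also bounds $AQZ$, by (3.7), because $(A-2\lambda)^{-1}Q$ is bounded on $X$ by (3.2). ∎

We next describe the response of $\Gamma$ to a point mass added to $g$. Restarting the equation at time 1 gives $\Gamma(a,g)=\Phi(a,u(1))$, where

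$$\Phi(a,f)=e^A\Gamma(a,f)+e^{2\lambda}c(a,f)^2R(a\phi^2).$$

Let $S(t,s)$ be the evolution operator of $A+V$, with $V=2au$. The $k$th term of its Dyson series is dominated by $\|V\|_\infty^k(t-s)^k/k!$ times the heat kernel. Hence, for $s\le\frac12$, the element $S(1,s)\delta_x\in X$ is bounded and continuous in $(x,s)$, and depends analytically on $V\in L^\infty$, uniformly in $(x,s)$. Put

$$J(x)=\partial_f\Phi(a,u(1))\,S(1,0)\delta_x\in\bar E .$$

Then $\partial_g\Gamma(a,g)f=\int J(x)f(x)\,dx$. Let $n=\dim\bar E$.

LEMMA 4.2. *Let $m\ge3$ and let $\Sigma\subset\Omega$ be infinite. There is an admissible pair $(a,g_0)$, with $a\in C_c^\infty(\Omega)$ and $g_0\ge\phi/2$, for which some points $x_1,\dots,x_n\in\Sigma\setminus\operatorname{supp}a$ give a basis $J(x_1),\dots,J(x_n)$ of $\bar E$.*

PROOF. Take $2n$ distinct points $x_i\in\Sigma$. After relabelling, there are measures

$$\mu_k=\delta_{x_k}+\sum_{i>n}\beta_{ki}\delta_{x_i}\quad\text{with}\quad\bar P\mu_k=0,\qquad k=1,\dots,n.$$

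For $a=\tau a_1$, expansion of (4.1) in $\tau$ gives $\int J\,d\mu_k=-2\tau K_k+O(\tau^2)$, where

$$K_k=\int_0^\infty e^{tA}\bar P\big(a_1\cdot e^{-tA}g_0\cdot e^{-tA}\mu_k\big)\,dt .$$

The term containing $R$ in (4.1) drops out because $\langle\mu_k,\phi\rangle=0$. It suffices to choose $a_1,g_0$ so that $\det\langle K_k,\phi_j\rangle\ne0$, where $j,k\le n$. The vectors $J(x_i)$ then span $\bar E$ for small $\tau>0$.

Since $K_k$ is bilinear in $(a_1,g_0)$, we first allow both to change sign. Choose $y_l\ne x_l$, $l\le n$, strictly closer to $x_l$ than to the other $x_i$ and to $\partial\Omega$. By analyticity of the eigenfunctions, we may arrange that $\det\phi_j(y_l)\ne0$ and that $\phi_p(y_l)\ne0$ for every $p$.

Let $G_s$ be the Green function of $A+s$. For $g_0=\phi_p$ with $p>n$, and formally $a_1=\sum t_l\delta_{y_l}$,

$$\langle K_k,\phi_j\rangle=\sum_lt_l\,\phi_p(y_l)\phi_j(y_l)\int G_{\lambda_p-\lambda_j}(x,y_l)\,d\mu_k(x).\tag{4.2}$$

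The free-space kernel satisfies $G_s^0(r)\sim\kappa_ms^{(m-3)/4}r^{(1-m)/2}e^{-r\sqrt s}$ as $s\to\infty$. The maximum principle gives

$$0\le G_s^0(|x-y|)-G_s(x,y)\le G_s^0(\operatorname{dist}(y,\partial\Omega)).$$

Consequently, as $p\to\infty$,

$$G_{\lambda_p-\lambda_j}(x_i,y_l)\big/G^0_{\lambda_p}(|x_l-y_l|)\to\delta_{il}.$$

If $t_l^{-1}=\phi_p(y_l)G^0_{\lambda_p}(|x_l-y_l|)$, the matrix (4.2) therefore tends to the invertible matrix $(\phi_j(y_k))$.

Fix a large $p$. Replace each $\delta_{y_l}$ by a nonnegative $\omega_l\in C_c^\infty(\Omega)$ of unit mass, whose support avoids all $x_i$ and is so small that the matrix stays invertible. For $a_1=\sum t_l\omega_l$ and $g_0=s_0\phi+s_1\phi_p$, the determinant is then a nonzero polynomial in $(t,s_0,s_1)$. It is nonzero somewhere in the open set where all $t_l>0$, $s_0>1$ and $|s_1|\,\|\phi_p\|_X<\frac12$. ∎

THEOREM 4.3. (a) *If $\mathcal N\ne\{0\}$, there are a bound $M$ and fixed coefficients $a\ne\tilde a$ with the following property. For every large $T$, there are initial states $g,\tilde g$, depending on $T$, such that both pairs are admissible and*

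$$e^{2\lambda T}\|\Delta(z-\tilde z)\|_X\le CTe^{-\epsilon T}.$$

(b) *If $\mathcal N$ contains a sign-changing function, one can take $g=\tilde g$.*

*Thus* S* *holds if and only if $\mathcal N=\{0\}$, and* S *holds if and only if no element of $\mathcal N$ changes sign.*

PROOF. Let $0\ne\theta\in\mathcal N$, chosen sign-changing in case (b). Since $\theta\in C^2(\bar\Omega)$ vanishes with its gradient on $\partial\Omega$, the function $h_0=\theta/\phi^2$ is bounded. By Lemma 4.1(b), it suffices to arrange that $\tilde a-a=\eta h_0$, with $\eta>0$ fixed, and that the values of $\Gamma_T$ agree.

(a) Take $a=\eta\|h_0\|_\infty$, $\tilde a=a+\eta h_0$, $\tilde g=\phi$ and $g=\phi+\chi$. Here $\chi$ ranges over a ball about zero in $\bar E$, so small that $g\ge\phi/2$. By (4.1),

$$\Gamma_T(a,g)-\Gamma_T(\tilde a,\tilde g)=\chi+O(\eta),$$

uniformly in $T$ and $\chi$. For small $\eta$, Brouwer's theorem gives a zero for each $T$.

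(b) By Theorem 2.3, $m\ge9$. Let $\Sigma$ be the set of points of $\Omega$ in every neighbourhood of which $\theta$ takes both signs. As $\theta$ is analytic, $\Sigma$ disconnects $\Omega$, and so it is infinite. Take $a,g_0,x_i$ from Lemma 4.2.

*Step 1.* Choose distinct points $x_i^\pm\notin\operatorname{supp}a$ close to $x_i$, with $\pm h_0(x_i^\pm)>0$. For $\xi\in\mathbb R^n$, put $\xi_i^\pm=\max(\pm\xi_i,0)$ and

$$\Psi(\xi)=\sum_i\big[\xi_i^+J(x_i^+)-\xi_i^-J(x_i^-)\big],\qquad \Psi_0\xi=\sum_i\xi_iJ(x_i).$$

The linear map $\Psi_0$ is invertible. If the points are close enough, then $|\Psi(\xi)-\Psi_0\xi|\le\frac12|\Psi_0\xi|$ for all $\xi$.

Since $m\ge3$, there is a nonnegative $\zeta\in C_c^\infty(\mathbb R^m)$ with $\int_0^\infty\|e^{t\Delta}\zeta\|_{L^2}^2\,dt=1$. The rescaled function $\zeta_\rho(x)=\rho^{-(m+2)/2}\zeta(x/\rho)$ has the same normalization, while $\|\zeta_\rho\|_{L^1}\to0$ as $\rho\to0$. Set

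$$g_\xi=g_0+\sum_{i,\pm}\alpha_{i,\pm}^{1/2}\,\zeta_\rho(\cdot-x_i^\pm),\qquad \alpha_{i,\pm}=\xi_i^\pm/|h_0(x_i^\pm)| .$$

*Step 2.* We claim that, as $\rho\to0$,

$$-\partial_a\Gamma(a,g_\xi)h_0\longrightarrow-\partial_a\Gamma(a,g_0)h_0+\Psi(\xi),\tag{4.3}$$

uniformly for bounded $\xi$.

Let $u_\xi,u_0$ be the solutions with initial states $g_\xi,g_0$, and put $v=e^{-tA}(g_\xi-g_0)$. Then $0\le u_\xi-u_0\le v$. The mass of the added bumps tends to zero, and they stay away from $\operatorname{supp}a$. Hence $v\to0$ uniformly on $\operatorname{supp}a\times[0,1]$. Also $v\to0$ in $L^1$ uniformly in $t$, and in $X$ uniformly for $t\ge\frac12$.

The remainder $r=u_0+v-u_\xi$ solves $r_t+Ar=a(u_\xi^2-u_0^2)$ with $r(0)=0$. So $r\to0$ in $X$ uniformly on $[0,1]$. It follows that:

- $au_\xi\to au_0$ uniformly on $\Omega\times[0,1]$;
- $u_\xi\to u_0$ in $X$ uniformly on $[\frac12,1]$;
- $u_\xi^2-u_0^2-v^2\to0$ in $L^1(\Omega\times(0,1))$.

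By the maximum principle, $v$ differs from the free-space heat flow of the bumps by a uniformly small amount. Scaling therefore gives

$$v^2\,dx\,dt\rightharpoonup\sum_{i,\pm}\alpha_{i,\pm}\,\delta_{(x_i^\pm,0)}.$$

Now pass to the limit in

$$-\partial_a\Gamma(a,g_\xi)h_0=-\partial_a\Phi(a,u_\xi(1))h_0+\partial_f\Phi(a,u_\xi(1))\int_0^1S_\xi(1,t)(h_0u_\xi^2)\,dt,$$

where $S_\xi$ corresponds to $V=2au_\xi$. For $t\le\frac12$ use the continuity of $S(1,t)\delta_x$ noted above, and for $t\ge\frac12$ use convergence in $X$. The point masses contribute $\sum\alpha_{i,\pm}h_0(x_i^\pm)J(x_i^\pm)=\Psi(\xi)$. This proves (4.3).

*Step 3.* Put $a_\eta=a+\eta\|h_0\|_\infty$ and $\tilde a_\eta=a_\eta+\eta h_0$. Both are nonnegative. Fix, in this order, a large ball about zero in $\mathbb R^n$, a small $\rho$, and a small $\eta$. By (4.3), Lemma 4.1(a) and the convergence $\Gamma_T\to\Gamma$, for all large $T$ we have

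$$\Big|\eta^{-1}\big[\Gamma_T(a_\eta,g_\xi)-\Gamma_T(\tilde a_\eta,g_\xi)\big]-\Psi_0\xi\Big|<|\Psi_0\xi|$$

on the boundary of the ball. By Brouwer degree, the bracket vanishes at some interior $\xi=\xi(T)$. Since $\rho$ and the ball are fixed, all these pairs are admissible with a common bound $M$.

In both cases the right side of (3.1) tends to zero as $T\to\infty$, while the left side is a positive constant. Together with Theorem 3.5, this proves the equivalences. ∎

We end with the example of the ball. Let $\nu=m/2-1$, and let $j_{\nu,k}$ be the positive zeros of the Bessel function $J_\nu$.

THEOREM 4.4. *A ball in $\mathbb R^m$ has property* S* *if and only if $m\le11$. It has property* S *if and only if $m\le17$.*

PROOF. By Theorems 2.3 and 3.5 we may assume $m\ge2$. Take the unit ball. Its eigenfunctions are $r^{-\nu}J_{\nu+\ell}(j_{\nu+\ell,k}r)Y$, where $Y$ is a spherical harmonic of degree $\ell$. Each has normal derivative equal to a nonzero multiple of $Y$.

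Let $k_\ell$ count the zeros of $J_{\nu+\ell}$ below $\sqrt2\,j_{\nu,1}$. Each $Y$ in a basis of harmonics contributes $\max(k_\ell-1,0)$ to $\dim\mathcal N$. By interlacing, $k_{\ell+1}\le k_\ell\le k_{\ell+1}+1$. Put

$$r_0=(j_{\nu,2}/j_{\nu,1})^2,\qquad r_1=(j_{\nu+1,2}/j_{\nu,1})^2 .$$

Then $\mathcal N\ne\{0\}$ exactly when $r_0<2$. If $r_1<2$, then $\mathcal N$ contains a nonzero function that is odd in $x_1$.

If $r_0<2\le r_1$, then $\mathcal N$ is spanned by $\phi-\psi$. Here $\psi$ is the second radial eigenfunction, normalized so that $\psi'(1)=\phi'(1)$. We have

$$\big(r^{m-1}\phi^2(\psi/\phi)'\big)'=-(j_{\nu,2}^2-j_{\nu,1}^2)\,r^{m-1}\phi\psi .$$

The right side changes sign once, and the expression in brackets vanishes at $r=0$ and $r=1$. Thus $\psi/\phi$ is monotone. Its boundary value is 1, so $\phi-\psi$ does not change sign.

By Theorem 4.3, S* is therefore equivalent to $r_0\ge2$, and S to $r_1\ge2$. Watson's formula [14, §15.6] states that

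$$\frac d{d\nu}\log j_{\nu,k}=2\int_0^\infty K_0(2j_{\nu,k}\sinh t)\,e^{-2\nu t}\,dt .$$

Since the Macdonald function $K_0$ is positive and decreasing, both $r_0$ and $r_1$ decrease with $\nu$. The tabulated zeros [10] in Table 1 finish the proof. ∎

TABLE 1. The two critical dimensions of the ball

| $m$ | $\nu$ | $j_{\nu,1}$ | Second zero | Ratio |
|---|---|---|---|---|
| 11 | 9/2 | 8.1826 | $j_{\nu,2}=11.7049$ | $r_0=2.046$ |
| 12 | 5 | 8.7715 | $j_{\nu,2}=12.3386$ | $r_0=1.979$ |
| 17 | 15/2 | 11.6570 | $j_{\nu+1,2}=16.6410$ | $r_1=2.038$ |
| 18 | 8 | 12.2251 | $j_{\nu+1,2}=17.2412$ | $r_1=1.989$ |
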